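# Minimizer sets that force strong convergence of the perturbed heavy ball system

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a real Hilbert space $\mathcal H$, consider the equation
$$\ddot x(t)+\frac{c}{(1+t)^{\alpha}}\dot x(t)+\nabla\Phi(x(t))=g(t).$$
Here $\Phi$ is a $C^1$ convex function with a nonempty set $S$ of minimizers, $\int_0^\infty(1+t)^\alpha\|g(t)\|dt<\infty$, and either $0\le\alpha<1$, $c>0$, or $\alpha=1$, $c\ge3$. For $\alpha<1$, Balti and May proved that the trajectories converge strongly if $S$ has an interior point. We determine how far this hypothesis on $S$ can be weakened. All trajectories of all potentials with minimizer set $S$ converge strongly if and only if the algebraic affine hull of $S$ has finite codimension. For every other nonempty closed convex set we construct a counterexample with Lipschitz gradient. If $\alpha<1$ and $\mathcal H$ is separable, all these trajectories have finite length if and only if, in addition, $S$ has an interior point relative to its affine hull.

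**Keywords:** heavy ball system, vanishing damping, convex potential, strong convergence, finite length.

**AMS classification numbers:** 34G20, 34D05, 47H20, 90C25.

## 1. Introduction and main results

Throughout, $\mathcal H$ is a real Hilbert space, $B$ is its closed unit ball, and $P_D$ is the projection onto a closed convex set $D$. We study the equation
$$\ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=g(t),\qquad \gamma(t)=\frac c{(1+t)^\alpha},\quad t\ge0,\tag{1.1}$$
under the standing assumptions
$$0\le\alpha<1\text{ and }c>0,\qquad\text{or}\qquad\alpha=1\text{ and }c\ge3,\tag{1.2}$$
$$\int_0^\infty(1+t)^\alpha\|g(t)\|\,dt<\infty.\tag{1.3}$$
Let $S\subset\mathcal H$ be nonempty, closed and convex. A *potential for $S$* is a $C^1$ convex function $\Phi:\mathcal H\to\mathbb R$ with $\arg\min\Phi=S$. Solutions are taken in $W^{2,1}_{loc}([0,\infty);\mathcal H)$, and their energy is $W=\frac12\|\dot x\|^2+\Phi(x)-\min\Phi$.

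We first review what is known. For steepest descent, $\dot u=-\nabla\Phi(u)$, Brezis [7] proved strong convergence when $S$ has an interior point. Bruck [8] proved weak convergence in general, and Baillon [3] showed that a subgradient flow need not converge strongly. The interior point criterion was extended to (1.1) by Alvarez [1] for $\alpha=0$ and $g=0$, and by Attouch, Chbani, Peypouquet and Redont [2] for $\alpha=1$ and $c>3$. For convergence in the critical case $\alpha=1$, $c=3$, and for its discrete counterpart, see [11, 6].

Balti and May [4] treated all $\alpha<1$ under (1.3). By their Theorem 1.1, every solution then converges weakly to a point of $S$, and
$$\int_0^\infty(1+t)^\alpha W(t)\,dt<\infty.\tag{1.4}$$
Their Theorem 1.3 gives strong convergence when $S$ has an interior point, and its proof shows that the trajectory has finite length. The same hypothesis on $S$ is used in the recent preprint [13], whose Section 10.2 expects Baillon's phenomenon to persist for inertial dynamics.

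We ask which sets $S$ force each of these two conclusions. The answers are the following conditions.

- **(A1)** The affine hull of $S$ has finite codimension in $\mathcal H$.
- **(A2)** Condition (A1) holds, and $S$ has an interior point relative to its affine hull.

The affine hull is the algebraic one: no closure is taken. Sets satisfying (A2) are known in variational analysis as compactly epi-Lipschitzian convex sets [5]. We write $\operatorname{Var}_\rho(x)$ for the supremum of $\sum_i\|x(t_{i+1})-x(t_i)\|^\rho$ over finite increasing sequences of times, so that $\operatorname{Var}_1$ is the length.

The first theorem removes the need for an interior point.

**Theorem 1.1.** *Let $\Phi$ be a potential for $S$ and let $x$ solve (1.1). Then $x(t)$ converges weakly to some $x^*\in S$, and for every $R>0$*
$$\sup_{z,z'\in S\cap(x^*+RB)}|\langle x(t)-x^*,z-z'\rangle|\longrightarrow0\quad\text{as }t\to\infty.\tag{1.5}$$
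*If (A1) holds, then $x(t)\to x^*$ strongly. If the affine hull of $S$ is $\mathcal H$, then also $\operatorname{Var}_2(x)<\infty$.*

Our main construction shows that no weaker hypothesis on $S$ gives strong convergence.

**Theorem 1.2.** *Suppose that (A1) fails. There is a potential $\Phi$ for $S$, with $1$-Lipschitz gradient, such that for all $\alpha,c,g$ satisfying (1.2) and (1.3), the solutions of (1.1) starting from some nonempty open subset of $\mathcal H\times\mathcal H$ satisfy*
$$\liminf_{t\to\infty}\operatorname{dist}(x(t),S)>0.$$
*If $g=0$, this open set contains a datum with zero velocity.*

The next two theorems settle the question of length.

**Theorem 1.3.** *Suppose that $\alpha<1$ and that (A2) holds. For every potential for $S$, every solution of (1.1) has finite length.*

**Theorem 1.4.** *Suppose that $\mathcal H$ is separable and that (A2) fails. There is a potential $\Phi$ for $S$, with $1$-Lipschitz gradient, with the following property. For all $\alpha,c,g$ satisfying (1.2) and (1.3), and every initial velocity, there is a dense $G_\delta$ set of initial positions for which $\operatorname{Var}_\rho(x)=\infty$ for all $\rho\in[1,2)$.*

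Thus $S$ forces strong convergence exactly when (A1) holds. For $\alpha<1$ and separable $\mathcal H$, it forces finite length exactly when (A2) holds. We know of no such characterization in the literature, even for steepest descent.

Three subsets of $L^2(0,1)$, all with empty interior, illustrate the results.

- The cone $\{u\ge0\}$ spans the space. It forces strong convergence and $\operatorname{Var}_2(x)<\infty$, and the exponent $2$ cannot be lowered.
- The set $\{u\ge0,\ \int u=1\}$ has a hyperplane as affine hull. It forces strong convergence but not finite length.
- The set $\{0\le u\le1\}$ has affine hull $L^\infty(0,1)$, which is dense but of infinite codimension. It does not force strong convergence.

Several tools are borrowed. The weight $h$ and the Lyapunov function of Section 2 come from [4], which follows [2]. Subtracting two such functions is the device of Jang and Ryu [11], and we claim no novelty for the weak convergence in Theorem 1.1. Rotation through successive coordinate planes is the mechanism in the examples of Baillon [3] and Hundal [10]. Lemma 4.1 adapts the mean width argument for steepest descent curves in finite dimension, due to Manselli and Pucci [12]; see also [9].

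## 2. Proof of Theorem 1.1

In all proofs we normalize so that $0\in S$ and $\min\Phi=0$. We put
$$V=\operatorname{span}S,\qquad K=S\cap B,\qquad N(v)=\sup_{z\in K}|\langle v,z\rangle|.$$
Then $V$ is the affine hull of $S$, the set $K$ is weakly compact, and $V=\bigcup_{n\ge1}n(K-K)$. The following lemma contains the geometry that we need.

**Lemma 2.1.** *Let $F$ be a finite-dimensional subspace and let $\delta>0$.*

*(i) If (A1) holds, then $V$ is closed and there is $r>0$ such that $N(v)\ge r\|P_Vv\|$ for all $v$.*

*(ii) If (A1) fails, there is a unit vector $e\perp F$ with $N(e)\le\delta$.*

*(iii) If (A2) fails, there is a unit vector $e\perp F$ with $\sup_{z\in K}\langle e,z\rangle\le\delta$.*

*Proof.* (i) Let $G$ be a finite-dimensional algebraic complement of $V$. The set $K-K+(B\cap G)$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains a ball $2rB$. Since $V\cap G=\{0\}$, we get $2rB\cap V=2rB\cap(K-K)$. This set is closed, so $V$ is closed, and $2r\|P_Vv\|\le2N(v)$.

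(ii), (iii) Let $D=K-K+F$ in case (ii), and $D=K+F$ in case (iii). The set $D$ is closed and convex. It suffices to show that $\delta B\not\subset D$. Indeed, separation then gives a unit vector $e$ with $\sup_D\langle e,\cdot\rangle\le\delta$, which forces $e\perp F$.

Suppose that $\delta B\subset D$. Then $V+F=\mathcal H$, so (A1) holds. This settles (ii).

In case (iii), put $F'=F\cap V$. Then $\delta B\cap V\subset K+(1+\delta)(B\cap F')$. The space $F'$ lies in the span of finitely many points of $S$, and the convex hull of these points and $0$ has interior in that span. Hence $z+a(B\cap F')\subset S$ for some $z\in S$ and $a>0$. With $\theta=a/(a+1+\delta)$,
$$(1-\theta)z+\theta(\delta B\cap V)\subset\theta K+(1-\theta)\big(z+a(B\cap F')\big)\subset S.$$
So (A2) holds, a contradiction. ∎

We next collect some facts about (1.1). Define
$$\Gamma(t)=\int_0^t\gamma,\qquad h(t)=e^{\Gamma(t)}\int_t^\infty e^{-\Gamma},\qquad\tau(t)=\frac14\int_0^th.$$
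Then $\dot h=\gamma h-1$. If $\alpha<1$, then $\gamma h\to1$ by l'Hôpital's rule. If $\alpha=1$, then $h=(1+t)/(c-1)$. In both cases $h$ is comparable to $(1+t)^\alpha$, and there is $t_*$ such that $2\dot h\le1$ on $[t_*,\infty)$.

Variation of constants and Fubini's theorem give
$$\dot w+\gamma w=f\quad\Longrightarrow\quad\int_0^t\|w\|\le h(0)\|w(0)\|+\int_0^th\|f\|.\tag{2.1}$$
We also use the Gronwall–Bellman lemma [4, Lemma 2.1] in the following form, for nonnegative functions $f,a,b$:
$$\dot f\le a+b\sqrt{2f}\quad\Longrightarrow\quad\sqrt{2f(t)}\le\Big(2f(t_0)+2\int_{t_0}^ta\Big)^{1/2}+\int_{t_0}^tb.\tag{2.2}$$

Let $x$ be a solution and set $p=x+h\dot x$. Then $\dot p=h\,(g-\nabla\Phi(x))$. The function $\mu(t)=\exp\int_0^tds/h(s)$ tends to infinity, and
$$x(t)=\frac1{\mu(t)}\Big(x(0)+\int_0^t\dot\mu\,p\Big).\tag{2.3}$$
For $z\in S$, let $\mathcal E_z=\frac12\|p-z\|^2+h^2\Phi(x)$. By convexity, for $t\ge t_*$,
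$$\dot{\mathcal E}_z=2h\dot h\,\Phi(x)-h\langle\nabla\Phi(x),x-z\rangle+h\langle g,p-z\rangle\le h\|g\|\,\|p-z\|.\tag{2.4}$$
By (2.2) and (1.3), both $p$ and $h^2\Phi(x)$ are bounded. By (2.3), so is $x$. Every weak cluster point of $x(t)$ lies in $S$. For $\alpha<1$ this follows from [4, Theorem 1.1], and for $\alpha=1$ it follows from $\Phi(x(t))\to0$.

We now prove the theorem. Fix $R>0$ and let $M=R+\sup\|p\|$. For $z\in S\cap RB$, define
$$f_t(z)=\mathcal E_0(t)-\langle p(t),z\rangle+M\int_t^\infty h\|g\|.$$
The first two terms equal $\mathcal E_z(t)-\frac12\|z\|^2$. By (2.4), $f_t(z)$ is therefore nonincreasing in $t\ge t_*$. It is also bounded uniformly in $t$ and $z$.

It follows that $\mathcal E_0(t)$ converges, and that $\langle p(t),z\rangle=f_t(0)-f_t(z)$ converges. As $R$ is arbitrary, this holds for every $z\in S$. By (2.3), $\langle x(t),z\rangle$ has the same limit. The difference of two weak cluster points of $x(t)$ is thus orthogonal to $S$. Since both points lie in $S$, they coincide. Hence $x(t)\rightharpoonup x^*\in S$.

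The functions $f_t$ are weakly continuous on the weakly compact set $S\cap RB$. They decrease to the weakly continuous function $z\mapsto\lim\mathcal E_0-\langle x^*,z\rangle$. By Dini's theorem the convergence is uniform, that is,
$$\sup_{z\in S\cap RB}|\langle p(t)-x^*,z\rangle|\to0.$$
By (2.3), the same holds with $x$ in place of $p$. This proves (1.5).

Under (A1), Lemma 2.1(i) now gives $P_V(x(t)-x^*)\to0$. The operator $I-P_V$ has finite rank, so weak convergence gives $(I-P_V)(x(t)-x^*)\to0$. Hence $x(t)\to x^*$ strongly.

Finally, suppose that $V=\mathcal H$. The identity $\langle p,z\rangle=f_t(0)-f_t(z)$ bounds $\int_0^\infty|\langle\dot p,z\rangle|$ uniformly in $z\in K$. Applying (2.1) to $w=\langle\dot x,z\rangle$, we get $\int_0^\infty|\langle\dot x,z\rangle|\le C$ for all $z\in K$. For any increasing times $t_i$ and any signs, Lemma 2.1(i) yields
$$\Big\|\sum_i\pm\big(x(t_{i+1})-x(t_i)\big)\Big\|\le C/r.$$
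Squaring and averaging over the signs gives $\operatorname{Var}_2(x)\le C^2/r^2$. ∎

## 3. Proof of Theorem 1.2

We build a polygonal spiral in directions along which $S$ is thin, and a potential that drives solutions along it.

**The spiral.** By Lemma 2.1(ii), there is an orthonormal sequence $(e_j)_{j\ge1}$ with $N(e_j)\le4^{-j}$. Divide the quarter circle from $e_j$ to $e_{j+1}$ into $2^j$ equal arcs. List all division points in order as $\omega_0=e_1,\omega_1,\omega_2,\dots$, and let $\varphi_n$ be the angle between $\omega_{n-1}$ and $\omega_n$. Put
$$r_0=1,\qquad r_n=r_{n-1}\cos\varphi_n,\qquad y_n=r_n\omega_n,\qquad d_n=y_{n-1}-y_n.$$
Since $\sum\varphi_n^2<\infty$, the radii $r_n$ decrease to some $r_\infty>0$. Moreover $y_n\rightharpoonup0$, and $\|d_n\|=r_{n-1}\sin\varphi_n$ is nonincreasing.

If $\omega_n=\cos\theta\,e_j+\sin\theta\,e_{j+1}$ with $0<\theta\le\pi/2$, then $d_n=\|d_n\|(\sin\theta\,e_j-\cos\theta\,e_{j+1})$. Consequently
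$$\langle d_n,y_n\rangle=0,\qquad\langle d_n,y_k\rangle\le0\ \ (k\ge n),\qquad\sum_n\big(\|d_n\|^2+N(d_n)\big)<\infty.\tag{3.1}$$
Since $P_Sy_n\in K$, we also have
$$\operatorname{dist}(y_n,S)\ge\langle\omega_n,y_n-P_Sy_n\rangle\ge r_n-N(\omega_n)\longrightarrow r_\infty.\tag{3.2}$$

**The potential.** Define
$$S_n=\overline{\operatorname{conv}}\big(S\cup\{y_k:k\ge n\}\big),\qquad\Phi(x)=\sum_{n\ge1}2^{-n-1}\operatorname{dist}(x,S_n)^2.$$
This function is convex, and $\nabla\Phi=\sum2^{-n}(I-P_{S_n})$ is $1$-Lipschitz.

If $x\notin S$, some closed half-space contains $S$, has $0$ in its interior, and misses $x$. It contains $y_k$ for all large $k$, so $x\notin S_n$ for large $n$. Thus $\bigcap S_n=S$, and $\Phi$ is a potential for $S$.

We need three inequalities. First, for any closed convex set $D$,
$$\langle x-P_Dx,x-u\rangle\ge\operatorname{dist}(x,D)^2-\operatorname{dist}(x,D)\operatorname{dist}(u,D)\ge\tfrac34\operatorname{dist}(x,D)^2-\operatorname{dist}(u,D)^2.$$
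Summing over the sets $S_n$ gives
$$\langle\nabla\Phi(x),x-u\rangle\ge\tfrac32\Phi(x)-2\Phi(u)\qquad(x,u\in\mathcal H).\tag{3.3}$$

Second, let $u\in[y_{n-1},y_n]$. Then $u\in S_k$ for $k<n$, while $\operatorname{dist}(u,S_k)\le(k-n+1)\|d_n\|$ for $k\ge n$. Hence
$$\Phi(u)\le6\cdot2^{-n}\|d_n\|^2.\tag{3.4}$$

Third, a point $v$ of $\operatorname{conv}(S\cup\{y_k:k\ge n\})$ can be written as $v=z+y$, where $z\in S$, $\|y\|\le1$ and $\langle d_n,y\rangle\le0$. Here we use $0\in S$ and (3.1). Since $z/(1+\|v\|)\in K$, we get $\langle d_n,v\rangle\le N(d_n)(1+\|v\|)$, and this extends to all $v\in S_n$. Take $v=P_{S_n}x$, for which $\|v\|\le\|x\|$. For $u\in[y_{n-1},y_n]$ we have $\langle d_n,u\rangle\ge0$, and so
$$\langle d_n,x-u\rangle\le\tfrac12\operatorname{dist}(x,S_n)^2+\tfrac12\|d_n\|^2+N(d_n)(1+\|x\|).\tag{3.5}$$

**Solutions that follow the spiral.** Fix $\alpha,c,g$ and a large integer $n_0$. Let $I_n=\{t:2^n\le\tau(t)\le2^{n+1}\}$. Define a continuous curve $u$ by $u(t)=y_{n_0-1}$ while $\tau(t)\le2^{n_0}$, and
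$$\dot u=-\lambda d_n,\qquad\lambda=2^{-n-2}h,\qquad\text{on }I_n\ \ (n\ge n_0).$$
Since $\int_{I_n}\lambda=1$, the curve runs through $[y_{n-1},y_n]$ during $I_n$. Since $h^2\le C(1+\tau)$, we have $h\lambda\le C$. In this section $C$ depends only on $\alpha$ and $c$.

For a solution $x$, consider
$$\mathcal F=\tfrac12\|p-u\|^2+h^2\Phi(x)+\tfrac14h^2W.$$
This function controls the distance to the curve:
$$\|x-u\|\le\|p-u\|+h\|\dot x\|\le4\sqrt{\mathcal F}.\tag{3.6}$$
Using $\gamma h-\dot h=1$, we compute
$$\dot{\mathcal F}=-h\langle\nabla\Phi(x),x-u\rangle+\tfrac52h\dot h\,\Phi(x)-\tfrac14h\|\dot x\|^2-h\langle\dot u,\dot x\rangle-\langle\dot u,x-u\rangle+h\langle g,p-u+\tfrac14h\dot x\rangle.$$

Fix $0<\eta\le r_\infty/8$, and consider times $t\ge t_*$ at which $\mathcal F\le\eta^2$. At these times the quantities in (3.6) are at most $1$, and $\|x\|\le2$. From (3.3) and $2\dot h\le1$ we obtain
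$$\dot{\mathcal F}\le-\tfrac14h\Phi(x)+2h\Phi(u)+h\|\dot u\|^2-\langle\dot u,x-u\rangle+h\|g\|.$$
On $I_n$ we have $\frac\lambda2\operatorname{dist}(x,S_n)^2\le\frac14h\Phi(x)$. Therefore (3.4) and (3.5) give
$$\dot{\mathcal F}\le C\lambda\big(\|d_n\|^2+N(d_n)\big)+h\|g\|\qquad\text{on }I_n.$$
Before $I_{n_0}$ we have $\dot u=0$, and by (3.4) the integral of $2h\Phi(u)$ over that period is at most $48\|d_{n_0}\|^2$. Hence, if $t_0\ge t_*$ and $\mathcal F\le\eta^2$ on $[t_0,t]$, then
$$\mathcal F(t)\le\mathcal F(t_0)+C\sum_{n\ge n_0}\big(\|d_n\|^2+N(d_n)\big)+\int_{t_0}^\infty h\|g\|.\tag{3.7}$$

Choose $t_0\ge t_*$ so that the last term is less than $\eta^2/3$. Then choose $n_0$ so large that the middle term is less than $\eta^2/3$, that $\tau(t_0)\le2^{n_0}$, and that $\frac54h(t_0)^2\Phi(y_{n_0-1})<\eta^2/3$.

The states at time $t_0$ with $\mathcal F(t_0)<\eta^2/3$ form an open set containing $(y_{n_0-1},0)$. Since $\nabla\Phi$ is Lipschitz, the flow from time $0$ to time $t_0$ is a homeomorphism of $\mathcal H\times\mathcal H$. These states therefore come from a nonempty open set of initial data.

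For such data, (3.7) shows that $\mathcal F$ never reaches $\eta^2$ after $t_0$. Thus
$$\|x(t)-u(t)\|\le4\eta\qquad(t\ge t_0).\tag{3.8}$$
By (3.2) and $\|d_n\|\to0$, we conclude that $\liminf\operatorname{dist}(x(t),S)\ge r_\infty/2$.

If $g=0$, take the solution starting at rest from $y_{n_0-1}$ at time $0$. It satisfies $W\le\Phi(y_{n_0-1})$, which tends to $0$ as $n_0\to\infty$. With $t_0$ fixed, it follows that $\mathcal F(t_0)\to0$. So this datum lies in the open set when $n_0$ is large. ∎

**Remark 3.1.** The construction also shows that the mode of convergence in Theorem 1.1 is optimal for each $S$. Let $|\cdot|_*$ be a continuous seminorm. Suppose that some weakly null sequence satisfies $N(v_j)\to0$ but $|v_j|_*\not\to0$. Orthonormalizing a sufficiently sparse subsequence gives vectors $e_j$ as above with $\inf|e_j|_*>0$. The curve $u$ tends weakly to $0$ and meets each ray $\mathbb R_+e_j$ at distance at least $r_\infty$ from $0$. For small $\eta$, (3.8) then gives $\|x^*\|\le4\eta$ and $|x(t)-x^*|_*\not\to0$.

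## 4. Proof of Theorem 1.3

We place the origin at a relative interior point of $S$, so that $rB\cap V\subset S$ for some $r>0$. By Lemma 2.1(i), $V$ is closed. Write $P=P_V$, and let $F=V^\perp$, which is finite-dimensional.

Let $(T_s)_{s\ge0}$ be the steepest descent semigroup of $\Phi$. It consists of nonexpansive maps of $\mathcal H$ that fix $0$; see [7]. The proof rests on two lemmas. The first bounds the displacement under $T_s$ in a way that survives perturbation.

**Lemma 4.1.** *There is a function $\Lambda:\mathcal H\to\mathbb R$, Lipschitz on bounded sets, such that*
$$\|T_sy-y\|\le\Lambda(y)-\Lambda(T_sy)\qquad(y\in\mathcal H,\ s\ge0).$$

*Proof.* Put $u(s)=T_sy$ and $d(s)=u(s)-y$. We have $\langle\nabla\Phi(u),u-z\rangle\ge0$ for $z\in rB\cap V$, hence $r\|P\nabla\Phi(u)\|\le\langle\nabla\Phi(u),u\rangle$. Integration gives
$$2r\|Pd(s)\|\le\|y\|^2-\|T_sy\|^2.\tag{4.1}$$
This proves the lemma if $F=\{0\}$, so assume $F\ne\{0\}$.

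For $s\le s'$, convexity gives $\frac{d}{ds}\frac12\|u(s)-u(s')\|^2\le\Phi(u(s'))-\Phi(u(s))\le0$. Thus $\|d(s)-d(s')\|\le\|d(s')\|$, which implies
$$\langle d(s),d(s')\rangle\ge0,\qquad\|d(s)\|\le2\|d(s')\|\qquad(s\le s').\tag{4.2}$$

Partition $B\cap F$ into $M$ sets of diameter at most $1/2$. Put $\eta=1/(8M)$ and $A=3/\eta$. Let $U$ be the set of unit vectors $v=d(s)/\|d(s)\|$ with $\|Pv\|\le\eta$. Sort them into classes according to the set that contains $v-Pv$. Two vectors of one class are at distance at most $1$, so their inner product is at least $1/2$.

Choose one vector from each nonempty class, and let $\zeta$ be their sum divided by $M$. Then $\|\zeta\|\le1$, and (4.2) gives $\langle\zeta,v\rangle\ge4\eta$ for all $v\in U$.

Call $\theta\in F$ *good* if $\|\theta+\zeta-P\zeta\|\le\eta$. A good $\theta$ lies in $2B$ and satisfies $\langle\theta,v\rangle\le-2\eta$ on $U$. For a unit vector with $\|Pv\|>\eta$, it satisfies $\langle\theta,v\rangle-A\|Pv\|\le-1$. Hence, for good $\theta$,
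$$\langle\theta,d(s)\rangle-A\|Pd(s)\|\le-2\eta\|d(s)\|\qquad(s\ge0).\tag{4.3}$$

For all $\theta\in2B\cap F$, define
$$\Lambda_\theta(y)=\sup_{s\ge0}\big[\langle\theta,T_sy\rangle-A\|P(T_sy-y)\|\big].$$
This is finite, continuous in $\theta$, and at least $\langle\theta,y\rangle$. It is $(2+2A)$-Lipschitz in $y$, because each $T_s$ is nonexpansive. By the semigroup property,
$$\Lambda_\theta(T_sy)\le A\|Pd(s)\|+\sup_{s'\ge s}\big[\langle\theta,y+d(s')\rangle-A\|Pd(s')\|\big].$$
The last supremum never exceeds $\Lambda_\theta(y)$. For good $\theta$ it is at most $\Lambda_\theta(y)-\eta\|d(s)\|$, by (4.2) and (4.3).

The good vectors fill the fraction $(\eta/2)^{\dim F}$ of $2B\cap F$. The average $\bar\Lambda$ of $\Lambda_\theta$ over this ball therefore satisfies
$$\eta(\eta/2)^{\dim F}\|d(s)\|\le\bar\Lambda(y)-\bar\Lambda(T_sy)+A\|Pd(s)\|.$$
By (4.1), a constant multiple of $\bar\Lambda+\frac A{2r}\|\cdot\|^2$ has the required property. ∎

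The second lemma represents a solution $x$ of (1.1) as an inexact steepest descent curve. Let $m$ solve $\dot m+\gamma m=1$ with $m(0)=1/c$. Since $(e^\Gamma/\gamma)'\ge e^\Gamma$, we have $\gamma m\le1$. Since $\alpha<1$, l'Hôpital's rule gives $\gamma m\to1$. Thus $0\le\dot m\le1$, $\dot m\to0$, and $\gamma m$ is bounded below by a positive constant.

Define $q$ and $\varepsilon$ by
$$m\dot q+q=\nabla\Phi(x),\quad q(0)=\nabla\Phi(x(0)),\qquad\dot\varepsilon+\frac\varepsilon m=\langle\nabla\Phi(x)-q,\dot x\rangle,\quad\varepsilon(0)=0.$$
Put $w=\dot x+mq$ and $E=\varepsilon+\frac12\|\dot x\|^2$.

**Lemma 4.2.** *We have $\dot w+\gamma w=g$, $\int_0^\infty\|w\|<\infty$, $\varepsilon\ge0$, and*
$$\Phi(v)\ge\Phi(x)+\langle q,v-x\rangle-\varepsilon\qquad(v\in\mathcal H),\tag{4.4}$$
$$\dot E+\frac\varepsilon m\le k\sqrt{2E},\qquad\text{where }k=\|g\|+\frac{\|w\|+\dot m\|\dot x\|}m.\tag{4.5}$$

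*Proof.* The equation for $w$ follows by differentiation, and (2.1) gives its integrability.

Fix $v$, and let $D(t)$ be the left side of (4.4) minus the right side. Then $D(0)\ge0$ and
$$m\dot D+D=\Phi(v)-\Phi(x)-\langle\nabla\Phi(x),v-x\rangle\ge0.$$
Hence $D\ge0$. Taking $v=x(t)$ at time $t$ gives $\varepsilon\ge0$.

Finally, (1.1) and $q=(w-\dot x)/m$ give
$$\dot E=-\frac\varepsilon m+\frac{\dot m}m\|\dot x\|^2+\Big\langle g-\frac wm,\dot x\Big\rangle,$$
which implies (4.5). ∎

We now prove the theorem. Let $\phi=\sqrt{2E}$, so that $\|\dot x\|\le\phi$. Set $t_0=0$, $m_n=m(t_n)$, $t_{n+1}=t_n+m_n$ and $J_n=[t_n,t_{n+1}]$. Then $t_n\to\infty$, and $m_n\le m\le2m_n$ on $J_n$. Put
$$\phi_n=\max_{J_n}\phi,\qquad\delta_n=\phi(t_n)-\phi(t_{n+1})+2\int_{J_n}k.$$
It suffices to prove that $\sum m_n\phi_n<\infty$. Constants below are independent of $n$.

By (4.5) and (2.2), the function $\phi-\int_0^tk$ is nonincreasing. Hence $\delta_n$ bounds both $\int_{J_n}k$ and the oscillation of $\phi$ on $J_n$. The oscillation of $E$ on $J_n$ is then at most $\phi_n\delta_n$. Integrating (4.5), and using $\|\dot w\|\le k$ and $\|w\|\le mk$, we get
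$$\int_{J_n}\varepsilon\le4m_n\phi_n\delta_n,\qquad\max_{J_n}\|w\|\le\frac1{m_n}\int_{J_n}\|w\|+\int_{J_n}\|\dot w\|\le3\delta_n.\tag{4.6}$$

*A lower bound on the displacement.* Choose $b$ in the second half of $J_n$ with $\varepsilon(b)\le8\phi_n\delta_n$. Let $\ell_n=\|x(b)-x(t_n)\|$, and note that $\ell_n\le m_n\phi_n$. The energy identity, together with (4.4) at time $t_n$ for $v=x(b)$, gives
$$\begin{aligned}\int_{t_n}^b\gamma\|\dot x\|^2&=W(t_n)-W(b)+\int_{t_n}^b\langle g,\dot x\rangle\\&\le\|q(t_n)\|\ell_n+E(t_n)-E(b)+\varepsilon(b)+\phi_n\delta_n\\&\le\frac{\phi_n\ell_n}{m_n}+C\phi_n\delta_n.\end{aligned}$$
In the last step we used $\|q(t_n)\|\le(\phi_n+3\delta_n)/m_n$.

On $J_n$ we also have $\|\dot x\|^2\ge\phi_n^2-2\phi_n\delta_n-2\varepsilon$. By (4.6),
$$\int_{t_n}^b\|\dot x\|^2\ge\tfrac12m_n\phi_n^2-10m_n\phi_n\delta_n.$$
Since $\gamma\ge1/(Cm_n)$ on $J_n$, the two estimates yield
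$$m_n\phi_n\le C(\ell_n+m_n\delta_n).\tag{4.7}$$

*An upper bound on the displacement.* For $t\in J_n$, let $u(t)=T_{s(t)}x(t_n)$, where $s(t)=\int_{t_n}^tm$. By (4.4) and convexity, $\langle q-\nabla\Phi(u),x-u\rangle\ge-\varepsilon$. Therefore
$$\frac d{dt}\frac12\|x-u\|^2\le m\varepsilon+\|w\|\,\|x-u\|.$$
By (2.2) and (4.6), $\|x-u\|\le Cm_n(\sqrt{\phi_n\delta_n}+\delta_n)$ on $J_n$.

Both curves lie in a ball independent of $n$, on which $\Lambda$ is Lipschitz. Lemma 4.1 gives $\|u(b)-x(t_n)\|\le\Lambda(x(t_n))-\Lambda(u(t_{n+1}))$. Hence
$$\ell_n\le\Lambda(x(t_n))-\Lambda(x(t_{n+1}))+Cm_n\big(\sqrt{\phi_n\delta_n}+\delta_n\big).$$
Insert this in (4.7) and absorb the square root by Young's inequality. We obtain fixed constants $C_1,C_2>0$ such that
$$m_n\phi_n\le C_1\big[\Lambda(x(t_n))-\Lambda(x(t_{n+1}))\big]+C_2m_n\delta_n\qquad\text{for all }n.\tag{4.8}$$

*Summation.* Let $\beta_n=\max_{J_n}\dot m$, so that $\beta_n\to0$ and $m_{n+1}-m_n\le\beta_nm_n$. Summation by parts and the definition of $k$ give
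$$\sum_{n\le j}m_n\delta_n\le m_0\phi(0)+2\int_0^\infty(m\|g\|+\|w\|)+3\sum_{n\le j}\beta_nm_n\phi_n.$$
The integral is finite, and $\Lambda(x(t))$ is bounded. Summing (4.8), we get
$$\sum_{n\le j}(1-3C_2\beta_n)\,m_n\phi_n\le C\qquad\text{for all }j.$$
Since $\beta_n\to0$, the series $\sum m_n\phi_n$ converges. ∎

## 5. Proof of Theorem 1.4

We write $S$ as an intersection of half-spaces and make the solution approach them one after another.

Since $\mathcal H$ is separable, $S$ is a countable intersection of half-spaces $\{\langle v_n,\cdot\rangle\le b_n\}$ with $\|v_n\|\le1$ and $b_n\ge0$. Index them by the odd positive integers.

For even $n$ we add further half-spaces by induction. Lemma 2.1(iii) gives a unit vector $e_n$, orthogonal to $v_1,\dots,v_{n-1}$ and to the earlier $e_k$, with $\sup_K\langle e_n,\cdot\rangle\le4^{-n}$. The point $z_n=P_Se_n$ lies in $K$, and $\|z_n\|^2\le\langle e_n,z_n\rangle\le4^{-n}$. Put $v_n=e_n-z_n$ and $b_n=2^{-n}$. Then
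$$\|v_n\|\le1,\qquad\|v_n-e_n\|\le2^{-n},\qquad\sup_S\langle v_n,\cdot\rangle=\langle v_n,z_n\rangle\le b_n.$$

With $\kappa_n=8^{-n^2}$, define
$$\Phi(x)=\frac12\sum_{n\ge1}\kappa_n\big([\langle v_n,x\rangle-b_n]^+\big)^2.$$
This is a potential for $S$ with $1$-Lipschitz gradient. For even $n$, orthogonality gives
$$|\langle e_n,\nabla\Phi(x)\rangle|\le2\kappa_n\|x\|.\tag{5.1}$$

Let $x$ be the solution with data $(x_0,x_1)$. It is bounded by Section 2, and constants below may depend on it. Put $s_n=4^n/\kappa_n$. There are increasing times $t_n$ such that
$$s_n\le\tau(t_n)\le2s_n,\qquad\Phi(x(t_n))\le C/s_n.$$
For $\alpha<1$ this follows from (1.4). For $\alpha=1$ it follows from the boundedness of $h^2\Phi(x)$. Keeping only the $n$th term of $\Phi$, we obtain
$$\langle e_n,x(t_n)\rangle\le C2^{-n}\qquad(n\text{ even}).\tag{5.2}$$

We next show that the potential has hardly changed this coordinate by time $t_{n-1}$. Let $y$ solve $\ddot y+\gamma\dot y=g$ with the same data as $x$. By (2.1), $\dot y$ is integrable. The numbers
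$$a_n=\int_0^\infty|\langle e_n,\dot y\rangle|\,dt\qquad(n\text{ even})$$
do not depend on $x_0$. They are square summable, by the inequalities of Minkowski and Bessel.

Apply (2.1) to $\langle e_n,\dot x-\dot y\rangle$ and use (5.1). This gives
$$|\langle e_n,x(t_{n-1})-y(t_{n-1})\rangle|\le C\kappa_ns_{n-1}\le C2^{-n}.$$
Hence $\langle e_n,x(t_{n-1})\rangle\ge\langle e_n,x_0\rangle-a_n-C2^{-n}$. Together with (5.2), this yields
$$\|x(t_n)-x(t_{n-1})\|\ge[\langle e_n,x_0\rangle-a_n]^+-C2^{-n}\qquad(n\text{ even}).$$

It follows that $\operatorname{Var}_\rho(x)=\infty$ for all $\rho\in[1,2)$ whenever $x_0$ belongs to
$$G=\Big\{x_0:\ \sum_{n\text{ even}}\big([\langle e_n,x_0\rangle-a_n]^+\big)^\rho=\infty\ \text{ for all rational }\rho\in[1,2)\Big\}.$$
Each sum is lower semicontinuous in $x_0$, so $G$ is a $G_\delta$ set.

To see that $G$ is dense, take any $x_0$ and replace its coordinate along $e_n$ by $a_n+1/(\sqrt n\log n)$ for all even $n\ge n_0$. The new point lies in $G$, and it tends to $x_0$ as $n_0\to\infty$. ∎
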